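\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dD}{d^{\mathcal{D}}}
\newcommand{\piD}{\pi^{\mathcal{D}}}
\newcommand{\Rmm}{\mathfrak{R}}

\begin{document}
\title{The Minimax Regret of Passive Memory\\ in Continuous State-Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a passive memory can reduce the regret of discounted online reinforcement learning when the optimal occupancy density is $\beta$-H\"older and the rewards and transitions are otherwise arbitrary. Suppose actions have dimension $q$ and the memory is within Kullback--Leibler divergence $\kappa\le1$ of the optimal occupancy. The minimax regret over $T$ episodes is then of order $Te^{-\ell}/\ell$, where
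\[
\ell^2=\log^2(1/\kappa)+2(1+\beta/q)\log(1/\gamma)\log T.
\]
The bounds match up to constants unless $\kappa$ is polynomially small in $T$, and up to a factor $\ell$ in all cases. A memory of any fixed quality thus leaves the regret at $T^{1-o(1)}$, so the $\sqrt T$ rate stated by Pattanaik and Varshney for continuous spaces cannot be attained from samples. If the learner may restart from a memory that covers the optimal policy, the regret falls by a power of $T$.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) agents often have access to data collected before they begin to interact with the environment. Pattanaik and Varshney \cite{pv} call such data \emph{passive memory}. They use its distribution $\dD$ as the reference measure in a regularized linear program (LP), and state a regret bound of order $\sqrt{D(d^*\Vert\dD)SAT}$, where $d^*$ is the optimal occupancy measure. For continuous spaces, $S$ and $A$ are volumes and the only regularity assumption is that the occupancy density is H\"older smooth. Nothing is asked of the rewards or the transitions. We ask what regret this assumption allows, and how that regret depends on the quality of the memory.

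Other work on continuous spaces places smoothness on the model or on the Bellman operator and obtains regret $T^{1-\Omega(1)}$ \cite{maran}, with matching bounds for Sobolev models \cite{hu}. Methods that model densities have polynomial sample complexity when they can represent the occupancies of all policies \cite{huang}, or, under coverability, the ratios for all pairs of policies together with $Q^*$ \cite{amortila}. For the regularized LP, coverage of a single policy suffices if both the primal and the dual solutions can be represented \cite{zhan}. Smoothness of $d^*$ restricts only one of these two solutions, so none of these results applies.

The closest lower bounds use combination locks \cite{kal} whose progress is hidden by a random labeling of a large state space \cite{sekhari,jia,kls}; see \cite{foster} for a related offline construction. They give sample complexities exponential in the horizon. At a fixed discount factor, however, only depths $O(\log(1/\varepsilon))$ matter for accuracy $\varepsilon$, so a lock with a fixed number of actions is only polynomially hard in $1/\varepsilon$. These constructions also impose no smoothness on $d^*$.

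We borrow the hidden lock from these works and let it widen with depth. Discounting makes the occupancy of deep states small, and a small density can be concentrated on a narrow set of actions without violating a H\"older bound. The resulting sample complexity is superpolynomial. For the upper bound we use importance sampling of trajectories \cite{kearns,precup} with truncated weights \cite{ionides}. This estimator is classical. The new step is a tail bound for its weights that combines smoothness with the quality of the memory and matches the lock up to constants. Our contributions are the following.
\begin{itemize}
\item We prove the regret lower bound $Te^{-\ell}/\ell$, with $\ell$ as in \eqref{eq:ell} (Thm.~\ref{thm:low}). In the hard instances the memory, the optimal occupancy, and every iterate of the regularized LP are H\"older smooth.
\item We show that the regret stays $T^{1-o(1)}$ even if $\Vert d^*/\dD\Vert_\infty\to1$, and that the lower bound also holds for a memory of logged trajectories (Cor.~\ref{cor:low}).
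\item We prove a matching upper bound (Thm.~\ref{thm:up} and Cor.~\ref{cor:mm}).
\item We show that restarts from a covering memory give regret $T^{1-\Omega(1)}$ (Thm.~\ref{thm:reset}).
\end{itemize}

Section~\ref{sec:background} sets up the problem and the algorithm. Section~\ref{sec:analysis} states the bounds, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

\section{Background, Notation, and Algorithm}\label{sec:background}
We first define the learning problem. We then recall the regularized LP and describe the algorithm behind our upper bound.

\subsubsection{Discounted Markov Decision Process (MDP) with Memory}
\begin{itemize}
\item MDP: The spaces are $\cS=[0,1]^p$ and $\cA=[0,1]^q$ with $p,q\ge1$. The reward $R:\cS\times\cA\to[0,1]$ and the transition kernel $P$ are Borel. The initial distribution is $\mu_0$ and the discount factor is $\gamma\in(0,1)$.
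\item Values: $V^\pi$ and $Q^\pi$ are the expected discounted returns of $\pi$, and $V^\pi(\mu_0)=\int V^\pi d\mu_0$. An optimal policy $\pi^*$ is a stationary, possibly randomized, Borel policy that is optimal from every state. Its values are $V^*$ and $Q^*$, and $\Prob^*,\E^*$ refer to its trajectories from $\mu_0$.
\item Occupancy: $d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\Prob^\pi((s_h,a_h)\in\cdot)$ and $d^*=d^{\pi^*}$. A measure and its Lebesgue density share a symbol. For stationary $\pi,\pi'$, the performance difference identity \cite{kl} is
\begin{align}
(1-\gamma)\big(V^{\pi'}(\mu_0)-V^\pi(\mu_0)\big)=\langle d^{\pi'},Q^\pi-V^\pi\rangle.\label{eq:pdl}
\end{align}
\item Induced policy: For a density $f$ on $\cS\times\cA$, let $m_f(s)=\int f(s,a)\,da$ and $\pi_f(a|s)=f(s,a)/m_f(s)$. We take $\pi_f$ uniform where $m_f\notin(0,\infty)$. Write $m=m_{d^*}$. The policies $\pi^*$ and $\pi_{d^*}$ agree at $m$-almost every state, so they generate the same trajectories from $\mu_0$.
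\item Smoothness: For $\beta>0$, let $r=\lceil\beta\rceil-1$. The norm $\Vert f\Vert_\beta$ is the least $L$ that bounds all partial derivatives of $f$ of orders $0,\dots,r$ and the $(\beta-r)$-H\"older constants of those of order $r$. We set $\Sigma(\beta,L)=\{f:\Vert f\Vert_\beta\le L\}$.
\item Passive memory: The learner is given a probability density $\dD$ exactly. It also receives $N$ independent transitions $(s,a,R(s,a),s')$ with $(s,a)\sim\dD$ and $s'\sim P(\cdot|s,a)$. The number $N\ge0$ is finite but arbitrary, and may depend on $T$.
\item Regret: In episode $t=1,\dots,T$ the learner picks a policy $\pi_t$, which may depend on the history, and observes a trajectory from $\mu_0$ with its rewards for as long as it wishes. The regret is $R_T=\sum_{t=1}^T(V^*(\mu_0)-V^{\pi_t}(\mu_0))$. Here $T\ge2$ counts all episodes, so it corresponds to $nT$ in \cite{pv}.
\item Minimax regret: For $\kappa\in(0,\infty]$, an \emph{instance of quality $\kappa$} is an MDP and a memory such that some optimal policy has $d^*\in\Sigma(\beta,L)$ and Kullback--Leibler divergence $D(d^*\Vert\dD)\le\kappa$. We write $\Rmm(T,\kappa)$ for the infimum over learners of the supremum of $\E R_T$ over these instances.
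\end{itemize}
Constants $c,C,C_0,\dots$, and those hidden in $\asymp$, are positive and depend only on $(\gamma,\beta,L,p,q)$. They never depend on $T$, $\kappa$ or $N$. With $x_+=\max\{x,0\}$, we put
\begin{align}
\lambda=\log\frac1\gamma,\qquad \alpha=\frac{q}{\beta+q},\qquad k=\Big(\log\frac1\kappa\Big)_+,\qquad \ell=\sqrt{k^2+\frac{2\lambda}{\alpha}\log T}.\label{eq:ell}
\end{align}

\subsubsection{Regularized LP}
The method analyzed in \cite{pv} is mirror descent on occupancy measures, cf.~\cite{zimin}. It starts at $d_0=\dD$ and, for a step size $\eta>0$, sets
\begin{align}
d_t=\operatorname*{argmax}_d\ \eta\langle d,R\rangle-D(d\Vert d_{t-1})
\quad\text{s.t.}\quad d(\cdot\times\cA)=(1-\gamma)\mu_0+\gamma\int P(\cdot|s,a)\,d(ds,da).\label{eq:lp}
\end{align}
Note that \eqref{eq:lp} involves the true $P$ and $R$, which a learner does not know.

\subsubsection{Truncated Importance Sampling with Memory}
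Any set of densities in $\Sigma(\beta,L)$ contains, for each $\epsilon\le1$, a supremum-norm $\epsilon$-net $\cF$ of itself with
\begin{align}
\log|\cF|\le C\epsilon^{-(p+q)/\beta}.\label{eq:net}
\end{align}
This is the Kolmogorov--Tikhomirov bound \cite[Thm.~2.7.1]{vdv}. Let $\piD=\pi_{\dD}$ be the policy that clones the memory, and let $\pi^b(a|s)=\frac12(\piD(a|s)+1)$. Given a parameter $u\ge1$, set
\begin{align}
\epsilon=\frac{e^{-u}}{u},\qquad H=\Big\lceil\frac{\log(1/\epsilon)}{\lambda}\Big\rceil,\qquad
\Lambda=C_0^H\exp\Big(2\alpha u+\frac{\alpha(u^2-k^2)_+}{2\lambda}\Big).\label{eq:par}
\end{align}
Here $C_0=2\max\{e,C_1\}$, with $C_1$ from Lemma~\ref{lem:peak} below. Let $\cF$ be an $\epsilon$-net of all the densities in $\Sigma(\beta,L)$ satisfying \eqref{eq:net}. The algorithm has three steps.
\begin{enumerate}
\item Run $\pi^b$ for $n=\lceil\Lambda\epsilon^{-2}\log(2|\cF|/\epsilon)\rceil$ episodes.
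\item For each $f\in\cF$, let $\hat V(f)$ be the average over these episodes of
\[
X_f=\sum_{h<H}\gamma^h\min\{W_h^f,\Lambda\}R(s_h,a_h),\qquad\text{where } W_h^f=\prod_{j=0}^h\frac{\pi_f(a_j|s_j)}{\pi^b(a_j|s_j)}.
\]
\item Play $\hat\pi=\pi_{\hat f}$ from then on, where $\hat f$ maximizes $\hat V$.
\end{enumerate}
The algorithm uses the memory only through $\piD$. We make no claim of computational efficiency.

\section{Minimax Regret and Analysis}\label{sec:analysis}
We begin with what the memory gives without interaction. We then bound the regret from below and from above, and finally consider restarts.

\subsection{Performance with Passive Memory Alone}
The following baseline is of a kind familiar from imitation learning, cf.~\cite{rashid}.
\begin{lemma}[Cloning the memory]\label{lem:clone}
Every instance of quality $\kappa$ satisfies
\[
D(d^*\Vert d^{\piD})\le\frac{\kappa}{1-\gamma},\qquad V^*(\mu_0)-V^{\piD}(\mu_0)\le\frac{\kappa}{(1-\gamma)^3}.
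\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:clone}. \end{IEEEproof}
The memory alone therefore gives regret $O(Te^{-k})$. We will see that interaction improves the exponent from $k$ to $\ell$ and no further.

\subsection{Regret Lower Bound}
The form of $\ell$ has a simple explanation. Where the optimal state density is $e^{-x}$, smoothness lets the optimal policy concentrate on a fraction $e^{-\alpha x}$ of the actions. A memory of quality $\kappa$ may be uninformative about these actions once $x>k$. Each step of a lock increases $x$ by $\lambda$. A lock running from $x=k$ to $x=\ell$ therefore has about $\exp(\frac\alpha\lambda\int_k^\ell x\,dx)=T$ keys. Its $O(\ell)$ layers must share the state space, so its last layer has mass about $e^{-\ell}/\ell$.

\begin{theorem}[Minimax regret lower bound]\label{thm:low}
There is $L_0=L_0(\beta,p,q)$ such that for all $L\ge L_0$, $T\ge2$, $\kappa\in(0,\infty]$ and $N\ge0$,
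\[
\Rmm(T,\kappa)\ge c\,\frac{Te^{-\ell}}{\ell}.
\]
The bound holds on a family of instances with two further properties.
\begin{enumerate}
\item[(a)] All instances share the same $\mu_0$, $m$, $V^*(\mu_0)$ and $\dD$, and $\dD\in\Sigma(\beta,L)$.
\item[(b)] For every $\eta>0$ and $t\ge1$, the iterate $d_t$ of \eqref{eq:lp} equals $d^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:low}. \end{IEEEproof}

The H\"older assumption in \cite{pv} does not specify which policies it covers. It cannot cover all of them, because a deterministic policy has no state-action density. By (a) and (b), our instances satisfy it for every density on the path of \eqref{eq:lp}. They also have $S=A=1$. Hence the $\sqrt T$ rates in \cite[Thms.~3 and~4]{pv} cannot hold for any method that learns the MDP from samples. Our bound does not restrict a planner that is given $P$ and $R$, which by (b) solves these instances in one step.

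\begin{corollary}[Other forms of memory]\label{cor:low}
Let $L\ge L_0$.
\begin{enumerate}
\item[(i)] For $\kappa=\infty$, Theorem~\ref{thm:low} holds with a memory that satisfies $\Vert d^*/\dD\Vert_\infty\le1+(\log T)^{-1/2}$.
\item[(ii)] The bound $cTe^{-\ell}/\ell$ also holds if the memory consists instead of a known logging policy $\piD$ with $D(d^*\Vert d^{\piD})\le\kappa$, together with $T$ of its trajectories.
\end{enumerate}
\end{corollary}
\begin{IEEEproof} See Appendix~\ref{app:corlow}. \end{IEEEproof}

\subsection{Regret Upper Bound}
We now show that no instance is harder than the lock. The first ingredient is a standard interpolation inequality: a smooth density can have a sharply peaked policy only at rare states.
\begin{lemma}\label{lem:peak}
If $f\in\Sigma(\beta,L)$ is nonnegative and $m_f(s)>0$, then $\pi_f(a|s)\le C_1m_f(s)^{-\alpha}$ for all $a$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:peak}. \end{IEEEproof}

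A large importance ratio thus requires both a rare state and a disagreement with the memory. The next lemma combines these two constraints along a trajectory.
\begin{lemma}[Tail of the importance weights]\label{lem:tail}
For every instance of quality $\kappa$ and every $u\ge1$, the parameters \eqref{eq:par} satisfy
\[
\sum_{h<H}\gamma^h\,\Prob^*\big(W_h^{d^*}>\Lambda\big)\le C\epsilon.
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:tail}. \end{IEEEproof}

The members of $\cF$ need not be occupancy measures, and their weights may have heavy tails. This does no harm, since truncation can only lower their estimated values.
\begin{lemma}\label{lem:pac}
For every instance of quality $\kappa$ and every $u\ge1$, we have $\E[V^*(\mu_0)-V^{\hat\pi}(\mu_0)]\le C\epsilon$ and
\begin{align}
\log\frac n\epsilon\le\frac{\alpha(u^2-k^2)_+}{2\lambda}+C_2u.\label{eq:n}
\end{align}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:pac}. \end{IEEEproof}

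\begin{theorem}[Regret upper bound]\label{thm:up}
There is a constant $\zeta>0$ such that
\[
\Rmm(T,\kappa)\le C\,\frac{Te^{-\ell}}{\ell}\quad\text{if }\kappa\ge T^{-\zeta},\qquad\qquad
\Rmm(T,\kappa)\le C\,Te^{-\ell}\quad\text{if }\kappa<T^{-\zeta}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\zeta=1/C_2$ and $b=\lambda C_2/\alpha$. Suppose first that $\kappa\ge T^{-\zeta}$, so that $C_2k\le\log T$. If $\ell<b+1$, the trivial bound $T/(1-\gamma)$ suffices. Otherwise run the algorithm with $u=\ell-b$.

If $u\le k$, the right side of \eqref{eq:n} is $C_2u\le\log T$. If $u>k$, it equals
\[
\frac{\alpha(u^2+2bu-k^2)}{2\lambda}\le\frac{\alpha(\ell^2-k^2)}{2\lambda}=\log T.
\]
In both cases $n\le\epsilon T$, and Lemma~\ref{lem:pac} gives $\E R_T\le n/(1-\gamma)+C\epsilon T\le C\epsilon T$. Finally, $\epsilon\le(1+b)e^be^{-\ell}/\ell$.

If $\kappa<T^{-\zeta}$, then $\ell-k\le\lambda\log T/(\alpha k)\le\lambda/(\alpha\zeta)$. Hence $\kappa\le Ce^{-\ell}$, and by Lemma~\ref{lem:clone} it suffices to play $\piD$ throughout.
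\end{IEEEproof}

\begin{corollary}[The value of passive memory]\label{cor:mm}
Let $L\ge L_0$. Then $\Rmm(T,\kappa)\asymp Te^{-\ell}/\ell$ for all $\kappa\ge T^{-\zeta}$. Moreover:
\begin{enumerate}
\item[(i)] If $\kappa\ge\exp(-(\log T)^{1/4})$, the memory is worth at most a constant factor:
\[
\Rmm(T,\kappa)\asymp\Rmm(T,\infty)\asymp\frac{T}{\sqrt{\log T}}\exp\Big(-\sqrt{2(1+\beta/q)\log(1/\gamma)\log T}\Big).
\]
\item[(ii)] Regret $O(\sqrt T)$ requires $\kappa=O(T^{-1/2}\log T)$. For $\kappa\le T^{-1/2}$, cloning already attains it.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim combines Theorems~\ref{thm:low} and~\ref{thm:up}. For (i), let $\ell_0=\sqrt{(2\lambda/\alpha)\log T}$. Then $0\le\ell-\ell_0\le k^2/(2\ell_0)\le C$, and $\Rmm(T,\kappa)\le\Rmm(T,\infty)$. For (ii), Theorem~\ref{thm:low} forces $\ell\ge\frac12\log T-\log\log T-O(1)$. Then $\ell-k\le\ell_0^2/\ell=O(1)$, so $k$ obeys the same lower bound. The last statement follows from Lemma~\ref{lem:clone}.
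\end{IEEEproof}
The state dimension $p$ affects only the constants in these rates.

\subsection{Regret with Restarts from Memory}
Suppose now that the learner may spend an episode by drawing $(s,a)\sim\dD$ and starting the MDP at $s$, as in the restart model of \cite{kl}. We charge such an episode the largest possible regret, $1/(1-\gamma)$. Restarts do not make agnostic policy learning tractable in general \cite{kls}, but they do help here.
\begin{theorem}[Regret upper bound with restarts]\label{thm:reset}
Suppose $d^*\in\Sigma(\beta,L)$ and $\Vert d^*/\dD\Vert_\infty\le C_*$ for a known $C_*$. With restarts, there is a learner with
\[
\E R_T\le CC_*\,T^{1-\beta/(3\beta+p+q)}.
\]
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:reset}. \end{IEEEproof}
This applies to the instances of Corollary~\ref{cor:low}(i). On those instances, reading any finite amount of the memory leaves the regret at $T^{1-o(1)}$, whereas restarting from it saves a power of $T$.

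\section{Conclusions and Future Work}\label{sec:conc}
With a smooth optimal occupancy density and no other regularity, the minimax regret is sublinear but nearly linear. The quality of the memory and the amount of interaction enter through the single quantity $\ell$. Three questions remain. Our bounds differ by a factor $\ell$ when $\kappa<T^{-\zeta}$. We do not know the optimal exponent with restarts. Finally, suboptimal policies have irregular state occupancies in our instances, so the lower bound does not cover the smaller class in which every policy has a smooth state occupancy.

\appendix

\subsection{Proof of Lemma~\ref{lem:clone}}\label{app:clone}
\begin{IEEEproof}
We may assume $\kappa<\infty$. Let $\delta_h=\E^*D(\pi^*(\cdot|s_h)\Vert\piD(\cdot|s_h))$. The chain rule for $D(d^*\Vert\dD)$ gives
\begin{align}
(1-\gamma)\sum_{h\ge0}\gamma^h\delta_h=\int m(s)\,D(\pi^*(\cdot|s)\Vert\piD(\cdot|s))\,ds\le\kappa.\label{eq:chain}
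\end{align}
By the chain rule for trajectories and data processing, the laws of $(s_h,a_h)$ under $\pi^*$ and $\piD$ have divergence at most $\sum_{j\le h}\delta_j$. Joint convexity then yields
\[
D(d^*\Vert d^{\piD})\le(1-\gamma)\sum_h\gamma^h\sum_{j\le h}\delta_j=\sum_j\gamma^j\delta_j\le\frac\kappa{1-\gamma}.
\]
We have $0\le V^*-Q^*\le1/(1-\gamma)$, and the set $G=\{Q^*=V^*\}$ has $d^*(G)=1$. Data processing gives $d^{\piD}(G^c)\le-\log d^{\piD}(G)\le\kappa/(1-\gamma)$. Now apply \eqref{eq:pdl} with $\pi'=\piD$ and $\pi=\pi^*$.
\end{IEEEproof}

\subsection{Proof of the Lower Bound, Theorem~\ref{thm:low}}\label{app:low}
\begin{IEEEproof}
In this proof $H$ denotes the depth of the lock. A small constant $c_0\in(0,1)$ is chosen below, and the constants $C$ do not depend on it.

\emph{Step 1: Parameters.} Let $\sigma=\beta+q$ and define
\[
x_0=\max\{k,\sigma\log(1+\ell)\},\qquad x_h=x_0+\lambda h,\qquad M_h=\lceil e^{x_h/\sigma}\rceil,\qquad \xi=\frac{c_0e^{-x_0}}{1+\ell}.
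\]
Let $H\ge1$ be the least integer with $\alpha\sum_{h<H}x_h\ge\log(8T)$. Since $M_h^q\ge e^{\alpha x_h}$,
\begin{align}
K:=\prod_{h<H}M_h^q\ge8T.\label{eq:K}
\end{align}
If $H\ge2$, minimality gives
\[
\frac{x_{H-2}^2-x_0^2}{2\lambda}\le\sum_{h=0}^{H-2}x_h<\frac{\log(8T)}{\alpha}.
\]
Also $x_0^2\le k^2+\sigma^2\ell$, because $\log^2(1+\ell)\le\ell$. Thus $x_{H-2}^2\le\ell^2+\sigma^2\ell+C$. If $H=1$, the same bound holds for $x_0^2$. In either case, with $J=2(H+1)$,
\begin{align}
x_H\le\ell+C,\qquad J\le C(1+\ell),\qquad 1+\ell\le M_h\le2e^{x_h/\sigma}.\label{eq:size}
\end{align}

\emph{Step 2: The MDPs.} Fix a $C^\infty$ probability density $\varphi$ on $\mathbb R$ supported in $[1/4,3/4]$. Write $s^{(1)}$ for the first coordinate of $s$. Partition $\cS$ into a sink $\cS_\bot=\{s^{(1)}\ge1/2\}$ and layers $\cS_h=\{h/J\le s^{(1)}<(h+1)/J\}$ for $0\le h\le H$. These sets carry the probability densities
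\[
\nu_\bot(s)=2\varphi(2s^{(1)}-1),\qquad \nu_h(s)=J\varphi(Js^{(1)}-h).
\]
For $h<H$, partition $\cA$ into congruent cubes $\cA_{h,j}$, indexed by $j\in\{0,\dots,M_h-1\}^q$. The cube $\cA_{h,j}$ carries the density $\psi_{h,j}(a)=\prod_{i=1}^qM_h\varphi(M_ha^{(i)}-j_i)$.

An instance is specified by a key $\theta=(\theta_0,\dots,\theta_{H-1})$, which selects one cube per layer, and by points $Z_{h,1},\dots,Z_{h,I}\in\cS_h$ for $1\le h\le H$. The integer $I$ is chosen in Step 5. Call these points \emph{dead}, and all other states in the layers \emph{live}. The MDP is as follows.
\begin{itemize}
\item The initial distribution is $\mu_0=\xi\nu_0+(1-\xi)\nu_\bot$.
\item Let $s\in\cS_h$ with $h<H$. If $s$ is live and $a\in\cA_{h,\theta_h}$, the next state is drawn from $\nu_{h+1}$. Otherwise it is $Z_{h+1,i}$ for a uniformly random index $i$.
\item From $\cS_H$ and from $\cS_\bot$, the next state is drawn from $\nu_\bot$.
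\item The reward is $1$ at live states of $\cS_H$ and $0$ elsewhere.
\end{itemize}
Let $\pi^*$ play $\psi_{h,\theta_h}$ on $\cS_h$ for $h<H$, and play uniformly elsewhere. From a live state of $\cS_h$ it earns $\gamma^{H-h}$, which is the most possible. From any other state every policy earns $0$. So $\pi^*$ is optimal and $V^*(\mu_0)=\xi\gamma^H$.

Put $\omega_h=(1-\gamma)\xi\gamma^h$ and $\omega_\bot=1-\sum_{h\le H}\omega_h$. The occupancy density of $\pi^*$, and the memory we choose, are
\begin{align}
d^*(s,a)&=\omega_\bot\nu_\bot(s)+\omega_H\nu_H(s)+\sum_{h<H}\omega_h\nu_h(s)\,\psi_{h,\theta_h}(a),\nonumber\\
\dD(s,a)&=\omega_\bot\nu_\bot(s)+\omega_H\nu_H(s)+\sum_{h<H}\omega_h\nu_h(s)\,M_h^{-q}\sum_j\psi_{h,j}(a).\label{eq:mem}
\end{align}
None of $\dD$, $\mu_0$, $m$ and $V^*(\mu_0)$ depends on $(\theta,Z)$.

\emph{Step 3: Smoothness and quality.} Each function $\omega_h\nu_h\psi_{h,j}$ is a product of shifted copies of $\varphi$. By \eqref{eq:size}, their arguments are scaled by at most $CM_h$, and the product is multiplied by
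\[
\omega_hJM_h^q\le Cc_0e^{-x_h}M_h^q\le Cc_0M_h^{-\beta}.
\]
Its derivatives of order $i\le r+1$ are therefore at most $Cc_0M_h^{i-\beta}$. Between points at distance $w$, a derivative of order $r$ changes by at most
\[
Cc_0M_h^{r-\beta}\min\{1,M_hw\}\le Cc_0w^{\beta-r}.
\]
So $\Vert\omega_h\nu_h\psi_{h,j}\Vert_\beta\le Cc_0$, and likewise $\Vert\omega_H\nu_H\Vert_\beta\le Cc_0$. These functions have disjoint supports, and any two points meet at most two of the supports. Hence every combination of them with coefficients in $[0,1]$ has norm at most $2Cc_0$. Take $L_0=\Vert\nu_\bot\Vert_\beta+1$. For small $c_0$, both $d^*$ and $\dD$ lie in $\Sigma(\beta,L_0)$. This proves (a).

On the support of $d^*$, the ratio $d^*/\dD$ equals $M_h^q$ in layer $h<H$ and $1$ elsewhere. Thus
\[
D(d^*\Vert\dD)\le\sum_{h<H}\omega_h(\alpha x_h+q\log2)\le C\xi(1+x_0)\le Cc_0e^{-k}.
\]
Since $e^{-k}\le\kappa$, we can choose $c_0$ so small that
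\begin{align}
D(d^*\Vert\dD)\le(1-\gamma)\kappa.\label{eq:quality}
\end{align}

\emph{Step 4: The LP iterates.} Let $d$ satisfy the constraint in \eqref{eq:lp}, with $D(d\Vert\dD)<\infty$. The constraint forces $d(\cS_h\times\cA)=\omega_h$. Since $d$ has a density, it gives no mass to dead states. By the constraint again, it gives no mass to $\cS_h\times(\cA\setminus\cA_{h,\theta_h})$ for $h<H$.

Let $G_h=\cS_h\times\cA_{h,\theta_h}$ for $h<H$, and let $G_H=\cS_H\times\cA$ and $G_\bot=\cS_\bot\times\cA$. We have shown that $d(G_i)=\omega_i$ for each $i\in\{0,\dots,H,\bot\}$ and that $\langle d,R\rangle=\omega_H$. Moreover $\dD(\cdot|G_i)=d^*(\cdot|G_i)$, so
\[
D(d\Vert\dD)=\sum_i\omega_i\log\frac{\omega_i}{\dD(G_i)}+\sum_i\omega_iD\big(d(\cdot|G_i)\Vert d^*(\cdot|G_i)\big).
\]
Only the last sum depends on $d$, and it vanishes exactly at $d=d^*$. Hence $d_1=d^*$. The same argument with reference measure $d^*$ gives $d_t=d^*$ for all $t\ge1$. This proves (b).

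\emph{Step 5: Dead states cannot be recognized.} Draw $\theta$ uniformly from the $K$ keys, and draw the points $Z_{h,i}\sim\nu_h$ independently. Each episode and each stored transition uses at most one random index per layer. We may therefore draw in advance a list of $n_0=N+2T$ uniform indices for each layer, to be used in order. Let $E$ be the event that no list contains a repetition. It is independent of $(\theta,Z)$ and of all other random draws. Choosing $I\ge4Hn_0^2/\xi$ gives $\Prob(E^c)\le\xi/4$.

Given $E$, the dead states delivered in layer $h$ form an i.i.d.\ sequence with law $\nu_h$, just as the live ones do. Almost surely, no direct draw from $\nu_h$ or from $\dD$ is dead. Conditionally on $E$, the interaction therefore has exactly the law of the following process.
\begin{itemize}
\item Every next state is a fresh draw from the density of the next layer, or of the sink, whatever the action.
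\item A stored transition has reward $\mathbf 1[s\in\cS_H]$.
\item An episode is rewarded at step $H$ if and only if it starts in $\cS_0$ and its first $H$ actions lie in the cubes selected by $\theta$. It receives no other reward.
\end{itemize}

\emph{Step 6: Regret.} In this process, fix the stored transitions, all the states, and the learner's random seed. These are independent of $\theta$. Run the learner with every online reward replaced by $0$. This run tries at most $T$ keys. If $\theta$ is not among them, the true run coincides with it and is never rewarded. Episode $t$ starts in $\cS_0$ with probability $\xi$, so by \eqref{eq:K},
\begin{align}
\Prob(\text{episode $t$ is rewarded})\le\frac{\xi T}{K}+\Prob(E^c)\le\frac\xi2.\label{eq:guess}
\end{align}
Thus $\E V^{\pi_t}(\mu_0)\le\xi\gamma^H/2$ for every $t$. Averaged over the instance, the regret is at least
\[
\frac{T\xi\gamma^H}{2}=\frac{c_0Te^{-x_H}}{2(1+\ell)}\ge c\,\frac{Te^{-\ell}}{\ell}.
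\]
Here we used \eqref{eq:size} and the fact that $\ell\ge c$ for $T\ge2$. Some instance has regret at least this average.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:low}}\label{app:corlow}
\begin{IEEEproof}
(i) Keep the MDPs. Delete the factors $M_h^{-q}$ in \eqref{eq:mem} and divide by the total mass $z\ge1$. The new memory has $\Vert d^*/\dD\Vert_\infty=z$. For small $c_0$,
\[
z-1\le\sum_{h<H}\omega_hM_h^q\le\frac{Cc_0}{1+\ell}\sum_{h\ge0}e^{-(1-\alpha)x_h}\le\frac{Cc_0}{1+\ell}\le\frac1{\sqrt{\log T}}.
\]
This memory is smooth by Step 3. It does not depend on $(\theta,Z)$, and it still satisfies $\dD(\cdot|G_i)=d^*(\cdot|G_i)$. Steps 4--6 apply unchanged.

(ii) Keep the MDPs, and let the logging policy be the one induced by \eqref{eq:mem}. It does not depend on $(\theta,Z)$. By \eqref{eq:quality} and Lemma~\ref{lem:clone}, $D(d^*\Vert d^{\piD})\le\kappa$. Treat the logged trajectories as $T$ additional episodes. Step 5 already allows for $2T$ episodes, and \eqref{eq:guess} remains true with $2T$ in place of $T$.
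\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:peak}}\label{app:peak}
\begin{IEEEproof}
Fix $(s,a)$ and $0<w\le1/2$. There is a cube $U\subset\cA$ of side $w$ with a corner at $a$. Let $g$ be the Taylor polynomial of $f(s,\cdot)$ at $a$ of degree $r$. Then $|f(s,\cdot)-g|\le Cw^\beta$ on $U$. All norms on the polynomials of degree at most $r$ are equivalent, so rescaling $U$ to the unit cube gives
\[
f(s,a)=g(a)\le Cw^{-q}\int_U|g|\le C\big(w^{-q}m_f(s)+w^\beta\big).
\]
Since $m_f(s)\le L$, we may take $w=\frac12(m_f(s)/L)^{1/(\beta+q)}$. This gives $f(s,a)\le C_1m_f(s)^{1-\alpha}$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
\begin{IEEEproof}
Along a trajectory of $\pi^*$, define
\[
\rho_j=\frac{\pi^*(a_j|s_j)}{\pi^b(a_j|s_j)},\qquad y_j=\frac1\alpha\Big(\log\frac{\rho_j}{C_0}\Big)_+,\qquad Y=\sum_{j\ge0}\gamma^j\big(e^{y_j}+e^ky_j\big).
\]
We first show that $\E^*Y\le C$. Since $\pi^b\ge1/2$, Lemma~\ref{lem:peak} gives $\rho_j\le C_0m(s_j)^{-\alpha}$. Hence $e^{y_j}\le1+1/m(s_j)$. As $\cS$ has volume one,
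\begin{align}
\E^*\sum_j\gamma^je^{y_j}\le\frac1{1-\gamma}\int_{\{m>0\}}\big(m(s)+1\big)\,ds\le\frac2{1-\gamma}.\label{eq:mom}
\end{align}
If $\kappa\ge1$, then $k=0$, and \eqref{eq:mom} suffices because $y_j\le e^{y_j}$. If $\kappa<1$, let $z_j=\pi^*(a_j|s_j)/\piD(a_j|s_j)$. Since $\rho_j\le2z_j$ and $C_0\ge2e$,
\[
\alpha y_j\le(\log z_j-1)_+\le\log z_j-1+1/z_j.
\]
We have $\E^*[1/z_j]\le1$ and $\E^*\log z_j=\delta_j$. So \eqref{eq:chain} gives $\E^*\sum_j\gamma^jy_j\le\kappa/(\alpha(1-\gamma))$. Since $e^k\kappa=1$, we again obtain $\E^*Y\le C$.

Next we bound the weights pathwise in terms of $Y$. For all $y\ge0$ and $v\in\mathbb R$,
\[
y\le e^{-v}\big(e^y+e^ky\big)+v\,\mathbf 1[v>k].
\]
Indeed, if $v\le k$ then $y\le e^{k-v}y$, and if $v>k$ we use $y-v\le e^{y-v}$. Apply this to $y_j$ with $v=u-\lambda(h-j)$, for which $e^{-v}=e^{-u}\gamma^{j-h}$, and sum over $j\le h$:
\begin{align}
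\sum_{j\le h}y_j&\le e^{-u}\gamma^{-h}Y+\sum_{i\ge0}(u-\lambda i)\,\mathbf 1[u-\lambda i>k]\nonumber\\
&\le e^{-u}\gamma^{-h}Y+u+\frac{(u^2-k^2)_+}{2\lambda}.\label{eq:path}
\end{align}
In the last line, the term $i=0$ is at most $u$. Each other nonzero term is at most $\lambda^{-1}\int v\,dv$ over the interval $[u-\lambda i,u-\lambda(i-1)]\subset[k,u]$.

For $h<H$ we have $W_h^{d^*}\le C_0^H\exp(\alpha\sum_{j\le h}y_j)$. By \eqref{eq:par} and \eqref{eq:path}, the event $W_h^{d^*}>\Lambda$ implies $e^{-u}\gamma^{-h}Y>u$, that is, $\gamma^h<\epsilon Y$. Summing a geometric series gives
\[
\sum_{h<H}\gamma^h\,\mathbf 1[W_h^{d^*}>\Lambda]\le\frac{\epsilon Y}{1-\gamma}.
\]
Taking expectations proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:pac}}\label{app:pac}
\begin{IEEEproof}
Let $\E^b$ denote expectation under $\pi^b$, and let $\bar V(f)=\E^bX_f$. The weight $W_h^f$ is the likelihood ratio of $(s_0,a_0,\dots,s_h,a_h)$ under $\pi_f$ relative to $\pi^b$. Rewards are nonnegative, so
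\begin{align}
\bar V(f)\le V^{\pi_f}(\mu_0)\quad\text{for every }f.\label{eq:pess}
\end{align}
For $f=d^*$, a change of measure and Lemma~\ref{lem:tail} give
\begin{align}
V^*(\mu_0)-\bar V(d^*)\le\frac{\gamma^H}{1-\gamma}+\sum_{h<H}\gamma^h\,\E^b\big[W_h^{d^*}\mathbf 1[W_h^{d^*}>\Lambda]\big]\le C\epsilon.\label{eq:bias}
\end{align}

Choose $g\in\cF$ with $\Vert g-d^*\Vert_\infty\le\epsilon$, and let $\Delta(s)=\Vert\pi_g(\cdot|s)-\pi_{d^*}(\cdot|s)\Vert_1$. From $m|\pi_g-\pi_{d^*}|\le\pi_g|m-m_g|+|g-d^*|$ we get $\int m\Delta\le2\epsilon$. Replacing the factors of the weight one at a time, from the last to the first, gives $\E^b|W_h^g-W_h^{d^*}|\le\sum_{j\le h}\E^*\Delta(s_j)$. Truncation is $1$-Lipschitz, so
\begin{align}
|\bar V(g)-\bar V(d^*)|\le\sum_{h\ge0}\gamma^h\sum_{j\le h}\E^*\Delta(s_j)\le\frac{2\epsilon}{(1-\gamma)^2}.\label{eq:approx}
\end{align}

Each $X_f$ lies in $[0,\Lambda/(1-\gamma)]$ and has mean at most $1/(1-\gamma)$. Its variance is therefore at most $\Lambda/(1-\gamma)^2$. Let $x=\log(2|\cF|/\epsilon)$. By Bernstein's inequality and a union bound, with probability at least $1-\epsilon$,
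\[
\max_{f\in\cF}|\hat V(f)-\bar V(f)|\le\frac1{1-\gamma}\Big(\sqrt{\frac{2\Lambda x}{n}}+\frac{\Lambda x}{n}\Big)\le\frac{3\epsilon}{1-\gamma}.
\]
On this event, \eqref{eq:pess}--\eqref{eq:approx} give
\[
V^{\hat\pi}(\mu_0)\ge\bar V(\hat f)\ge\bar V(g)-\frac{6\epsilon}{1-\gamma}\ge V^*(\mu_0)-C\epsilon.
\]
The complementary event adds at most $\epsilon/(1-\gamma)$ to the expected loss.

Finally, $\log(1/\epsilon)\le2u$. Hence $H\le Cu$, and $\log x\le Cu$ by \eqref{eq:net}. Substituting these bounds into the definitions of $\Lambda$ and $n$ gives \eqref{eq:n}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:reset}}\label{app:reset}
\begin{IEEEproof}
Let $\epsilon=T^{-\beta/(3\beta+p+q)}$ and $n=\lceil\epsilon T\rceil$, so that $n\ge\epsilon^{-2-(p+q)/\beta}$. Consider the densities $f\in\Sigma(\beta,L)$ with $f\le C_*\dD$ almost everywhere. Let $\cF$ be an $\epsilon$-net of this set as in \eqref{eq:net}. Then $\log|\cF|\le C\epsilon^2n$.

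For the first $n$ episodes, run exponential weights on $\cF$ with the following gains. In episode $t$, let $f_t$ be the weighted average of the members of $\cF$, and let $A_t=Q^{\pi_{f_t}}-V^{\pi_{f_t}}$. Independently draw $(s,a)\sim\dD$, a uniform sign $\chi$, and a time $\tau$ with $\Prob(\tau=h)=(1-\gamma)\gamma^h$. Restart at $s$. If $\chi=1$, play $a$ and then follow $\pi_{f_t}$. If $\chi=-1$, follow $\pi_{f_t}$ from the start. Assign to $f$ the gain
\[
g_t(f)=\frac{2\chi R(s_\tau,a_\tau)}{1-\gamma}\cdot\frac{f(s,a)}{\dD(s,a)}.
\]
This gain is linear in $f$ and has conditional mean $\langle f,A_t\rangle$. On $\cF$ it is bounded in absolute value by $2C_*/(1-\gamma)$.

For gains in an interval of length $\Gamma$, exponential weights has regret at most $\Gamma\sqrt{(n/2)\log|\cF|}$ on every sequence \cite[Thm.~2.2]{cbl}. Taking expectations gives, for each $f\in\cF$,
\[
\E\sum_{t\le n}\langle f-f_t,A_t\rangle\le CC_*\epsilon n.
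\]
Now $\langle f_t,A_t\rangle=0$, because $A_t(s,\cdot)$ has mean zero under $\pi_{f_t}(\cdot|s)$. Choose $f$ within $\epsilon$ of $d^*$. By \eqref{eq:pdl},
\[
\langle f,A_t\rangle\ge(1-\gamma)\big(V^*(\mu_0)-V^{\pi_{f_t}}(\mu_0)\big)-\frac{\epsilon}{1-\gamma}.
\]
A policy drawn uniformly from $\pi_{f_1},\dots,\pi_{f_n}$ thus has expected loss at most $CC_*\epsilon$, as $C_*\ge1$. Playing it in the remaining episodes gives $\E R_T\le n/(1-\gamma)+CC_*\epsilon T\le CC_*\epsilon T$.
\end{IEEEproof}

\end{document}
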